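# CAN LLM USERS SPARE OTHERS THE COST OF LEARNING WHO VOLUNTEERS?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners in a repeated volunteer's dilemma let the public good fail many times before one of them becomes its regular provider. We ask whether a shared LLM advisor can prevent some of these failures by having its users volunteer in the meantime. When the other players run exponential weights on their own scores with a common constant learning rate, it cannot. For every population size, rate, and adaptive advice policy, we construct a coupling in which either the users provide the good forever or at least as many failures occur as without their help. Temporary help strictly increases expected failures. We then compute the unavoidable number. As the rate $\eta$ tends to zero, it is asymptotic to $\log(1/\eta)/(2\eta w^\star)$, where $w^\star$ is the volunteering odds at the symmetric equilibrium, uniformly over polynomially large populations. These results determine asymptotically optimal selfish and selfless advice over long finite horizons. The welfare gap between them need not be single-peaked in adoption. To leading order, it can vanish at intermediate adoption and return once a majority uses the advisor.

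## 1 Introduction

A team needs one member to check each proposal. At first, some proposals are checked twice and others not at all. Eventually the task settles on one person. If part of the team consults the same LLM, the advisor could ask its users to cover some checks until that happens.

Anonymous (2027) studies such a mixed population in the volunteer's dilemma (Diekmann, 1985). That paper compares *selfish* advice, which serves users, with *selfless* advice, which serves everyone. The welfare gap is zero when the other players contribute and single-peaked in adoption when they do not. Its learners share a single score, however, so none of them can become the regular volunteer. With private scores one can, and advice affects how long this takes. This raises our question.

*Can an advisor reduce the number of failures that the other players go through before one of them takes on the task?*

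The answer rests on a simple observation. Two scores move apart only when exactly one player volunteers, and the identities of these lone volunteers follow a reinforced urn whose law does not depend on the advice. Help postpones the draws from this urn and lowers every score. Lower scores then mean more failures per draw.

Table 1: Main results on learning (Section 3) and welfare (Section 4).

| Setting | Conclusion | Reference |
|---|---|---|
| Any advice | Lone volunteers follow a fixed urn | Lemma 1 |
| Any advice short of takeover | Help increases expected failures | Theorem 3.1 |
| Constant advice, small rate | Sharp count and duration of failures | Theorem 3.2 |
| Long finite horizon | Limit of the welfare gap | Theorem 4.1 |
| Varying adoption | The gap closes and reopens | Corollary 4.1 |

(i) **Help postpones failures and adds to them.** Theorem 3.1 is exact and compares sample paths. It covers advisors that see every score and every past action.

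(ii) **The cost of finding a volunteer.** Theorem 3.2 counts the failures, including the leading constant. The symmetric response of Anonymous (2027) appears as a plateau whose lifetime we compute.

(iii) **Wider adoption can reopen the gap.** With $N$ players, the gap per period can have order $\log N$ on two separate ranges of adoption and be $o(\log N)$ between them.

Appendix A discusses related work. Appendices B and C contain all proofs.

## 2 Game and Learning Model

### 2.1 Stage game and population

In each period $t=0,1,\dots$, each of $N$ players volunteers or defects. Everyone receives $1$ if somebody volunteers, and each volunteer pays $c\in(0,1)$. There are $m\ge2$ *users* of the advisor and $n=N-m\ge2$ *learners*. The penetration rate is $m/N$.

### 2.2 Learners with private scores

Learner $i$ has score $z_{i,t}$, odds $w_{i,t}=e^{z_{i,t}}$, and volunteering probability $x_{i,t}=w_{i,t}/(1+w_{i,t})$. Starting from $z_{i,0}=0$, exponential weights with rate $\eta>0$ gives
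$$z_{i,t+1}=z_{i,t}+\eta\big(\mathbf 1\{\text{nobody other than } i \text{ volunteers at } t\}-c\big).$$
This differs from the rule in Anonymous (2027) in two ways: scores are private and the rate is constant. Each learner therefore has the usual expected regret bound $O(1/\eta+\eta T)$ over $T$ periods (Cesa-Bianchi & Lugosi, 2006).

### 2.3 The shared advisor

An *advice policy* $\pi$ chooses a volunteering probability $p_t\in[0,1]$ for its users, as any possibly randomized function of the past. Given the history $\mathcal H_t$, which includes $p_t$, all players act independently. The *passive* policy has $p_t\equiv0$, and a superscript $\circ$ marks its quantities. The users *take over* if some user volunteers in all but finitely many periods.

A period is a *failure* if nobody volunteers, and a *solo* of learner $i$ if $i$ is the only volunteer among all $N$ players. We call both kinds *decisive*. Let $F_t$ and $S_{i,t}$ count the failures and the solos of $i$ before period $t$, and let $K_t=\sum_iS_{i,t}$. Then
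$$z_{i,t}=\eta\,(F_t+S_{i,t}-ct).\tag{1}$$
Write $y_t=(1-p_t)^m$, $Q_t=\prod_i(1+w_{i,t})^{-1}$, and $R_t=\sum_iw_{i,t}$. Independence gives
$$\mathbb P(\text{failure}\mid\mathcal H_t)=y_tQ_t,\qquad \mathbb P(\text{solo of } i\mid\mathcal H_t)=y_tQ_tw_{i,t}.\tag{2}$$

### 2.4 Welfare benchmarks

Fix a horizon $T$. Let $H$ and $V$ count all contributions by users and by learners before $T$. The payoff per user and the total welfare are
$$U(\pi)=T-\mathbb EF_T-\frac cm\,\mathbb EH,\qquad W(\pi)=N(T-\mathbb EF_T)-c\,\mathbb E(H+V).$$

**Definition 1 (Social welfare gap).** Let $\pi^{\rm usr}$ maximize $U$ and let $\pi^{\rm soc}$ maximize $W$. The gap per period is $\Delta=[W(\pi^{\rm soc})-W(\pi^{\rm usr})]/T$.

Both maximizers exist by backward induction. Our results hold however ties are broken.

## 3 Game Dynamics: Emergence of a Volunteer

### 3.1 The order of lone volunteers

The *exponential urn* is a random sequence $I_1,I_2,\dots$ in $\{1,\dots,n\}$. A label that has appeared $s$ times so far is drawn next with probability proportional to $e^{\eta s}$.

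**Lemma 1 (Urn representation).** Under any policy, the process can be constructed so that its $k$th solo, if there is one, belongs to $I_k$. Under passive advice, $\mathbb EF^\circ_\infty<\infty$, and almost surely one learner is the sole volunteer from some period onward.

### 3.2 The effect of help

**Theorem 3.1 (Temporary help cannot reduce failures).** Fix any $m,n,c,\eta$ and any policy. The advised and passive runs can be coupled, with the same urn, so that the following hold.

(i) Almost surely, if the advised run has an $e$th decisive period, then the passive run has its $e$th no later. The first $e$ decisive periods of the passive run contain no more failures than those of the advised run.

(ii) Almost surely, either the users take over or $F_\infty\ge F_\infty^\circ$.

(iii) If takeover has probability zero and $\mathbb P(p_t>0)>0$ for some $t$, then $\mathbb EF_\infty>\mathbb EF^\circ_\infty$.

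A user who volunteers guarantees provision in that period. Part (iii) says that the learners' response more than cancels this gain. It applies, for example, to an advisor that helps only when failure looks likely and eventually stops. Appendices C.1 and C.3 prove Lemma 1 and the theorem.

### 3.3 The number of failures

Consider constant advice with $(1-p)^m=y>c$. Define
$$L=\log\frac1\eta,\qquad w^\star=\Big(\frac yc\Big)^{\frac1{n-1}}-1,\qquad x^\star=\frac{w^\star}{1+w^\star},\qquad \Phi=\frac{L}{2\eta w^\star},\qquad D=\frac{L}{2\eta c\,x^\star}.$$
Here $x^\star$ is the symmetric "type 2" response in Lemma 1 of Anonymous (2027).

**Theorem 3.2 (Cost of finding a volunteer).** Fix $0<c<y\le1$ and $A>0$. As $\eta\to0$, uniformly over $2\le n\le\eta^{-A}$:

(i) $\mathbb E\,|F_\infty/\Phi-1|\to0$.

(ii) $F_{\lceil D\rceil}/\Phi\to1$ in probability.

(iii) For each $\varepsilon\in(0,1/2)$, the maximum of $|x_{i,t}/x^\star-1|$ over all $i$ and all $t\in[\varepsilon D,(1-\varepsilon)D]$ tends to zero in probability.

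Thus the symmetric response describes every learner for about $D$ periods, and only $o(\Phi)$ failures occur afterward. For large $n$,
$$\Phi\sim\frac{n\log(1/\eta)}{2\eta\log(y/c)},$$
so constant help multiplies the lifetime number of failures by $\log(1/c)/\log(y/c)$. Appendix C.4 gives the proof.

## 4 Welfare Results

**Assumption 1 (Scaling).** Fix $c\in(0,1)$, $\alpha>0$, and $h>0$. Let $N\to\infty$ with $m/N\to\rho\in(0,1)$, $\eta\le N^{-\alpha}$, and
$$T=(h+o(1))\,\frac{N^2\log(1/\eta)}{2\eta\,c\log(1/c)\log N}.$$

The normalized horizon $h$ does not depend on adoption. At this scale, waiting for a volunteer and supplying the good have comparable costs. The assumption includes the standard tuning $\eta=T^{-1/2}$, for which $T=\Theta(N^4)$. In this section and Appendix B, $\Phi$ and $D$ are evaluated at $y=1$.

### 4.1 Failures against contributions

For a policy $\pi$, put $a(\pi)=\mathbb EF_T/\Phi$ and $b(\pi)=\mathbb EH/(T\log N)$.

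**Lemma 2 (Attainable outcomes).** Under Assumption 1, $\inf_\pi[a(\pi)+b(\pi)]\to1$. Passive advice gives $(a,b)\to(1,0)$. The constant advice $p=1-(c/m)^{1/(m-1)}$ gives $(a,b)\to(0,1)$.

The second policy is the "type 1" user optimum of Anonymous (2027). To leading order, an advisor can do no better than choose between *waiting* and *providing*.

### 4.2 Wider adoption and the social welfare gap

**Theorem 4.1 (Social welfare gap).** Under Assumption 1, if $h\ne\rho(1-\rho)$, then
$$\frac{\Delta}{c\log N}\longrightarrow\begin{cases}\dfrac{1-\rho}{h}-1,&\rho(1-\rho)<h<1-\rho,\\[2mm]0,&\text{otherwise.}\end{cases}$$
In the first case, the total loss $NT-W$ under selfish advice is asymptotically $(1-\rho)/h$ times its minimum. The same conclusions hold if both benchmarks must use constant advice.

Solving these inequalities for $\rho$ gives the dependence on adoption.

**Corollary 4.1 (The gap reopens).** Let $h<1/4$ and $\rho_\pm=(1\pm\sqrt{1-4h})/2$, so that $\rho_-<1/2<\rho_+<1-h$. The limit in Theorem 4.1 behaves as follows.

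| Penetration | Selfish advisor | Selfless advisor | Limit |
|---|---|---|---|
| $0<\rho<\rho_-$ | waits | provides | positive |
| $\rho_-<\rho<\rho_+$ | provides | provides | zero |
| $\rho_+<\rho<1-h$ | waits | provides | positive |
| $1-h<\rho<1$ | waits | waits | zero |

At low adoption, few users would share the cost of providing, so the selfish advisor waits. At high adoption, fewer learners remain and they find a volunteer sooner, so it waits again. For $h=0.24$, selfish advice is asymptotically optimal for society between 40% and 60% adoption. Just above 60%, its total loss is nearly $5/3$ of the minimum.

With a shared score, the gap is at most $c(1-\rho)^2/\rho$ (Anonymous, 2027, Corollary 4.2), which is bounded in $N$. The larger gap here arises because waiting ends with a volunteer.

## 5 Discussion and Conclusion

Exponential weights learners find their volunteer through a process that an advisor can delay or replace, but cannot complete with fewer failures. Selfish and selfless advisors disagree about when to replace it, and wider adoption can restore that disagreement after removing it.

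The coupling uses equal costs, a common constant rate, and full information feedback. We make no claim for decreasing rates, bandit learners, or arbitrary no-regret algorithms. The welfare results concern optimal advice over long horizons, and leave open whether a feedback-trained advisor would find these policies.

## A Related Work

### A.1 Symmetry breaking under learning

It is well established that exponential weights favors pure outcomes (Kleinberg et al., 2009). Cauvin et al. (2025) bound hitting times for noisy continuous-time dynamics. Our passive process is an instance of the model of d'Andrea et al. (2024). Their convergence theorem for strong coordination games covers our case $n=2$ after relabeling actions and shifting payoffs. We also use their observation that a strict equilibrium is played forever with positive probability.

The closest quantitative work is Realpe-Gomez et al. (2011), who obtain logarithmic escape times in a two-player Hawk–Dove game from simulations and a linear noise approximation. Theorem 3.2 gives a rigorous leading constant, counts failures over the infinite future, and lets the population grow.

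The embedding in Appendix C.2 is Rubin's (Davis, 1990). Oliveira (2005) and Gottfried & Grosskinsky (2024) use it to study the losing labels of reinforced urns. The potential in Appendix C.3 combines standard potentials from regret analysis.

### A.2 Intervention and shared advice

Crowding out of private provision is classical in static equilibrium (Bergstrom et al., 1986). Balcan et al. (2009) improve outcomes by temporarily directing some players, and Zhang et al. (2023) steer learners with payments. We know of no earlier pathwise comparison like Theorem 3.1.

Shaki et al. (2026) and Liu & Sinchaisri (2026) find nonmonotone effects of client share or adoption in other models. The mixed population and the two welfare benchmarks come from Anonymous (2027). Theorem B.1 there shows that users' preferred regime can reverse twice with adoption. Those reversals disappear at fixed $c$ and $\rho$ as $N\to\infty$, since the best user payoff tends to $1$ in type 1 and to $1-c$ in type 2. Ours persist in that limit.

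## B Welfare Proofs

These proofs use Theorems 3.1 and 3.2 and inequality (3) below.

### B.1 Proof of Lemma 2

Assumption 1 gives $T/\Phi=\Theta(N/\log N)$ and $D=\Theta(\Phi)$. Fix $\varepsilon\in(0,1/2)$ and any policy. All estimates are uniform in the policy. Set
$$\nu=T\wedge\min\{t:F_t\ge(1-\varepsilon)\Phi\},\qquad g_t=\frac{y_tQ_t}{\Phi}+\frac{mp_t}{T\log N},\qquad \Lambda=\sum_{t<\nu}g_t.$$
By (2), $\mathbb E\Lambda\le a+b$. For the lower bound it suffices to show $\mathbb P(\Lambda\ge1-2\varepsilon)\to1$.

*The case $\nu<T$.* The stopped martingale $F_\nu-\sum_{t<\nu}y_tQ_t$ has second moment at most $\mathbb EF_\nu\le\Phi+1$. With probability tending to one it is at most $\varepsilon\Phi$. On that event, $\nu<T$ implies $\Lambda\ge1-2\varepsilon$.

*The case $\nu=T$.* By Theorem 3.2(ii), with probability tending to one the first $\lceil D\rceil$ decisive periods of the passive run contain at least $(1-\varepsilon)\Phi$ failures. On that event, Theorem 3.1(i) gives $F_t+K_t\le D$ for every $t<\nu$. Hence $z_{i,t}\le\eta(D-ct)$ by (1). Put
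$$t_1=\frac{D+\eta^{-1}\log(2n)}{c}=o(T).$$
For $t_1\le t<\nu$, every $w_{i,t}$ is at most $1/(2n)$, so $Q_t\ge1/2$.

In each such period, $g_t\ge(1-\varepsilon)/T$ for large $N$. This is immediate if $mp_t\ge(1-\varepsilon)\log N$. Otherwise $y_t\ge N^{-(1-\varepsilon)}/2$, and $Ty_tQ_t/\Phi=\Omega(N^\varepsilon/\log N)$ exceeds one. Thus $\nu=T$ implies $\Lambda\ge(1-\varepsilon)(1-o(1))$. This proves $a+b\ge1-o(1)$.

Passive advice has $b=0$ and $a\le1+o(1)$ by Theorem 3.2(i), so $a\to1$. The stated constant advice has $mp\sim\log N$ and $(1-p)^m\le c/m$. Therefore $b\to1$ and $a\le cT/(m\Phi)\to0$. ∎

### B.2 Proof of Theorem 4.1

Summing (3) over learners and periods gives
$$(e^{\eta c}-1)\,\mathbb EV\le e^{\eta c}n\log2+(e^\eta-1)T,$$
so $\mathbb EV=O(n/\eta+T)$ under every policy. Put $B=NL/(2\eta\log(1/c))$. Then
$$\Phi\sim(1-\rho)B,\qquad \frac{cT\log N}{N}\sim hB,\qquad \mathbb EV=o(NB).$$
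Uniformly over policies,
$$\frac{T-U}{B}=(1+o(1))\Big[(1-\rho)a+\frac h\rho\,b\Big],\qquad \frac{NT-W}{NB}=(1+o(1))\big[(1-\rho)a+hb\big]+o(1).$$
By Lemma 2, the minimum of the second expression tends to $\min\{1-\rho,h\}$.

Comparison with the two policies in Lemma 2 shows that $(a,b)$ stays bounded at $\pi^{\rm usr}$. It also shows that each limit point minimizes $(1-\rho)a+(h/\rho)b$ over $\{a,b\ge0,\ a+b\ge1\}$.

If $h<\rho(1-\rho)$, the unique minimizer is $(0,1)$. Its normalized total loss is $h$, which is the minimum because $h<1-\rho$. If $h>\rho(1-\rho)$, the unique minimizer is $(1,0)$. Its normalized total loss is $1-\rho$, which exceeds the minimum by $(1-\rho-h)_+$. Multiplying by $NB/T\sim c\log N/h$ gives the limit of $\Delta$, and dividing the two losses gives their ratio. Both comparison policies are constant, so the argument also applies to constant advice. ∎

## C Proofs for the Dynamics

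### C.1 The coupling

**Construction.** Take an exponential urn $(I_k)$ and, independently, independent uniform variables $(\zeta_t)_{t\ge0}$ and $(\theta_e)_{e\ge1}$ on $[0,1]$. Both runs use these variables. Suppose a run enters period $t$ with $e-1$ decisive periods, of which $k$ were solos.

1. The period is decisive if and only if $\zeta_t\le y_tQ_t(1+R_t)$.
2. A decisive period is a solo of $I_{k+1}$ if $\theta_e\le R_t/(1+R_t)$, and is a failure otherwise.
3. In a nondecisive period, the actions are drawn from their conditional law using separate randomness.

Given that run's history, $\zeta_t$ and $\theta_e$ are unused, and only $I_1,\dots,I_k$ have been revealed. By (1), $I_{k+1}=i$ has conditional probability $w_{i,t}/R_t$. Each run therefore satisfies (2) and has the correct law. This proves the first claim of Lemma 1.

Note that $Q_t(1+R_t)$ is the probability that at most one learner volunteers. It is nonincreasing in every score.

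**Proof of Theorem 3.1(i).** Let $t_e$ be the time of the $e$th decisive period and $f_e$ the number of failures among the first $e$. Set $t_0=-1$ and $f_0=0$ in both runs. Assume inductively that $t^\circ_e\le t_e$ and $f^\circ_e\le f_e$, and that $t=t_{e+1}$ is finite.

Suppose the passive run has not had its $(e+1)$st decisive period before $t$. Then both runs enter period $t$ with exactly $e$ decisive periods. The passive run has $d=f_e-f_e^\circ\ge0$ fewer failures and $d$ more solos. Since the urn is shared, each learner has at most $d$ more solos there. By (1), $z^\circ_{i,t}\le z_{i,t}$ for all $i$. Consequently
$$\zeta_t\le y_tQ_t(1+R_t)\le Q^\circ_t(1+R^\circ_t),$$
and period $t$ is decisive in the passive run. In all cases, $t^\circ_{e+1}\le t_{e+1}$.

If $f_e^\circ<f_e$, then $f^\circ_{e+1}\le f_e\le f_{e+1}$. If $f^\circ_e=f_e$, the runs enter their $(e+1)$st decisive periods with identical failure and solo counts. The passive run gets there no later, so by (1) its total odds are at least as large. Both runs consult $\theta_{e+1}$, so a solo in the advised run forces a solo in the passive run. Again $f^\circ_{e+1}\le f_{e+1}$. ∎

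**Proof of Theorem 3.1(ii).** If the advised run has infinitely many decisive periods, let $e\to\infty$ in (i). Otherwise, (1) shows that every score tends to $-\infty$ linearly, so $\sum_tx_{i,t}<\infty$. By the conditional Borel–Cantelli lemma, the learners volunteer only finitely often. There are also only finitely many failures, so the users take over. ∎

### C.2 Two estimates for the urn

Let $\xi_{i,l}$, $l\ge0$, be independent exponential variables with means $e^{-\eta l}$, and let $X_i(k)=\sum_{l<k}\xi_{i,l}$. Rubin's embedding (Davis, 1990) states that listing the points $X_i(k)$, $k\ge1$, below $\min_iX_i(\infty)$ in increasing order produces labels with the law of the urn. The variables $X_i(\infty)$ are almost surely finite and distinct. Hence only their minimizer $J$ is drawn infinitely often.

Let $M_k$ count the labels other than $J$ that are drawn at least $k$ times, and put $k^\star=L/(2\eta)$. Call a probability *negligible* if it is $O(\eta^r)$ for every $r$.

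**Lemma 3.**

(i) For every $\eta>0$, $\sum_k\mathbb EM_k<\infty$. If $\eta\le1$ and $k\ge1/\eta$, then $\mathbb EM_k\le4ne^{-\eta(k-k^\star)}$.

(ii) Fix $\varepsilon\in(0,1)$ and $A>0$, and let $\eta\to0$ with $n\le\eta^{-A}$. Except with negligible probability, all label counts stay within $o(1/\eta)$ of one another throughout the first $(1-\varepsilon)nk^\star$ draws.

*Proof.* (i) Let $k\ge1$. If $j\ne J$ is drawn at least $k$ times, then
$$Y-Z<X_j(k)<Y,\qquad\text{where } Y=\min_{i\ne j}X_i(\infty),\quad Z=X_j(\infty)-X_j(k).$$
The variables $Y$, $Z$, and $X_j(k)$ are independent. A log-concave density on the line with variance $v$ is at most $v^{-1/2}$ (Lovász & Vempala, 2007, Lemma 5.5). This applies to $X_j(k)$, a sum of independent exponentials. Therefore
$$\mathbb EM_k\le \frac{n\,\mathbb EZ}{\sqrt{\operatorname{Var}X_j(k)}}=\frac{ne^{-\eta k}}{1-e^{-\eta}}\sqrt{\frac{1-e^{-2\eta}}{1-e^{-2\eta k}}}.$$
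This is summable in $k$. For $\eta\le1$ and $k\ge1/\eta$, it is at most $4ne^{-\eta k}/\sqrt\eta=4ne^{-\eta(k-k^\star)}$.

(ii) Let $\mu(k)=\mathbb EX_i(k)=(1-e^{-\eta k})/(1-e^{-\eta})$. Since $e^{-u}/(1-u)\le e^{u^2}$ for $|u|\le1/2$, for small $\eta$ we have
$$\mathbb E\exp\big(\pm\sqrt\eta\,[X_i(k)-\mu(k)]\big)\le\exp\Big(\frac{\eta}{1-e^{-2\eta}}\Big)\le e.$$
Doob's inequality gives $|X_i(k)-\mu(k)|\le L^2/\sqrt\eta$ for all $i$ and $k$, except with the negligible probability $2ne^{1-L^2}$.

At any stage under consideration, let $s_i$ be the largest count and $s_j$ the smallest. Then $X_i(s_i)<X_j(s_j+1)$, so $e^{-\eta(s_j+1)}-e^{-\eta s_i}\le2L^2\sqrt\eta$. Since $s_j\le(1-\varepsilon)k^\star$,
$$1-e^{-\eta(s_i-s_j-1)}\le2e^\eta L^2\eta^{\varepsilon/2}\to0.\qquad∎$$

The *leader* is the label with the largest current count, with ties broken by index. An *upset from level $k$* is a draw of a label that has count $k$ and is not the leader. Such an upset requires two labels to reach $k$, so $M_k\ge1$. Exactly $M_k+1$ labels ever reach $k$, and each leaves that level at most once. There are therefore at most $2M_k$ upsets from level $k$, and also at most $n$.

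### C.3 Failures are controlled by upsets

Let $P_j$ indicate that nobody other than $j$ volunteers in period $t$. The increment of $\log(1+w_{j,t})$ is
$$\log\big(1+x_{j,t}(e^{\eta(P_j-c)}-1)\big)\le x_{j,t}(e^{\eta(P_j-c)}-1).$$
Since $x_{j,t}\mathbb E[P_j\mid\mathcal H_t]$ is the probability of a solo of $j$, every policy satisfies
$$e^{\eta c}\,\mathbb E\Big[\log\frac{1+w_{j,t+1}}{1+w_{j,t}}\,\Big|\,\mathcal H_t\Big]\le(e^\eta-1)\,\mathbb P(\text{solo of } j\mid\mathcal H_t)-(e^{\eta c}-1)x_{j,t}.\tag{3}$$
Similarly, the increment of $\log(1+1/w_{j,t})$ is at most $(1-x_{j,t})(e^{-\eta(P_j-c)}-1)$, which gives
$$\mathbb E\Big[\log\frac{1+1/w_{j,t+1}}{1+1/w_{j,t}}\,\Big|\,\mathcal H_t\Big]\le(e^{\eta c}-1)(1-x_{j,t})-e^{\eta c}(1-e^{-\eta})y_tQ_t.\tag{4}$$
Define
$$\Psi_t=\min_i\Big[\log(1+1/w_{i,t})+e^{\eta c}\sum_{j\ne i}\log(1+w_{j,t})\Big]\ge0.$$

**Lemma 4.** Suppose $y_t\equiv y$ and $\gamma:=e^{\eta c}(1-e^{-\eta})-(e^{\eta c}-1)/y>0$. For every bounded stopping time $\tau$,
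$$\gamma\,\mathbb E(F_\infty-F_\tau)\le\mathbb E\Psi_\tau+(e^\eta-1)\,\mathbb E[\text{number of upsets in periods } t\ge\tau].$$

*Proof.* The function $\log(1+1/w)-e^{\eta c}\log(1+w)$ is decreasing, so the leader $\ell$ attains the minimum in $\Psi_t$. Bound $\Psi_{t+1}$ by its expression at the same index. Apply (4) to $\ell$ and (3) to every other learner. The union bound $1-x_{\ell,t}\le Q_t+\sum_{j\ne\ell}x_{j,t}$ cancels the terms in $x_{j,t}$ and leaves
$$\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal H_t]\le-\gamma\,yQ_t+(e^\eta-1)\,\mathbb P(\text{upset}\mid\mathcal H_t).$$
Sum from $\tau$, use $\Psi\ge0$, and apply monotone convergence. ∎

**Completion of Lemma 1.** For $y=1$ we have $\gamma=1-e^{-\eta(1-c)}>0$. Lemma 4 with $\tau=0$ and Lemma 3(i) give $\mathbb EF^\circ_\infty<\infty$. Passive users never take over, so the proof of Theorem 3.1(ii) shows that there are infinitely many decisive periods. All but finitely many are solos of $J$. By (1), every other score tends to $-\infty$ linearly, so the other learners volunteer finitely often. Since failures also stop, $J$ is eventually the sole volunteer in every period. ∎

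**Proof of Theorem 3.1(iii).** Let $t$ be the first period with $\mathbb P(p_t>0)>0$. Both runs enter it with the same counts, say with $e-1$ decisive periods. With positive probability,
$$p_t>0,\qquad y_tQ_t(1+R_t)<\zeta_t\le Q_t(1+R_t),\qquad \frac{R_te^{-\eta c}}{1+R_te^{-\eta c}}<\theta_e\le\frac{R_t}{1+R_t}.$$
On this event, period $t$ is a solo in the passive run and is nondecisive in the advised run. Since takeover has probability zero, the advised run almost surely has a later decisive period. At the first one, its total odds are at most $R_te^{-\eta c}$, so that period is a failure.

Given this event, with positive probability every later period of the passive run is a solo of learner 1. Indeed, along that path $1-x_{1,s}$ and all the other $x_{j,s}$ decay geometrically, so the product of the solo probabilities is positive. Hence $\mathbb P(F_\infty>F_\infty^\circ)>0$. Part (ii) and $\mathbb EF^\circ_\infty<\infty$ complete the proof. ∎

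### C.4 Proof of Theorem 3.2

Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $c$ and $y$. The inequality $e^u\ge1+u$ and Bernoulli's inequality give
$$\log(y/c)\le(n-1)w^\star\le y/c-1.\tag{5}$$
Thus $\Phi$ and $D$ are $\Theta(nk^\star)$, and $|\log w^\star|=O(\log 2n)$. In particular, $D$ is bounded by a power of $1/\eta$.

Fix $\varepsilon\in(0,1/4)$, and then any $\delta>0$ that is sufficiently small relative to $\varepsilon$. Let
$$\kappa=\lfloor(1-\varepsilon)nk^\star\rfloor,\qquad\tau=\lceil D\rceil\wedge\min\{t:K_t=\kappa\}.$$
Steps 1 and 2 hold outside an event of negligible probability.

**Step 1: the plateau.** Put $u_t=\frac1n\sum_iz_{i,t}-\log w^\star$. Its conditional mean increment is $\eta d_t$, where
$$d_t=\frac yn\sum_i\prod_{j\ne i}(1+w_{j,t})^{-1}-c.$$
By Lemma 3(ii) and (1), $|z_{i,t}-\log w^\star-u_t|\le\delta/2$ for all $i$ and $t\le\tau$.

The function $v\mapsto y(1+w^\star e^v)^{-(n-1)}$ is decreasing and equals $c$ at zero. By (5), its derivative on $[-1,1]$ is at most $-2\beta$ for a constant $\beta>0$. For $t\le\tau$, it follows that $d_t\le-\beta\delta$ when $u_t\ge\delta$, and $d_t\ge\beta\delta$ when $u_t\le-\delta$.

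The martingale $\mathcal M_t=u_t/\eta-\sum_{s<t}d_s$ has increments bounded by one. Azuma's inequality gives
$$|\mathcal M_t-\mathcal M_s|\le\frac{\beta\delta(t-s)}2+\frac{\delta}{2\eta}\qquad\text{for all } s\le t\le\lceil D\rceil,$$
except with probability at most $2\lceil D\rceil^2e^{-\beta\delta^2/(2\eta)}$. So if $u\ge\delta$ throughout $[s,t]$ and $t\le\tau$, then
$$u_t\le u_s-\eta\beta\delta(t-s)/2+\delta/2.$$

Let $t_{\rm in}=2|u_0|/(\eta\beta\delta)=o(D)$. Suppose $t_{\rm in}\le t\le\tau$ and $u_t>2\delta$, and take the smallest $s$ with $u\ge\delta$ throughout $[s,t]$. If $s=0$, the display gives $u_t\le\delta/2$. If $s>0$, then $u_s\le\delta+\eta$, and it gives $u_t\le3\delta/2+\eta$. Both are contradictions for small $\eta$. The case $u_t<-2\delta$ is symmetric. Hence
$$|\log(w_{i,t}/w^\star)|\le3\delta\qquad\text{for all } i \text{ and } t_{\rm in}\le t\le\tau.\tag{6}$$

**Step 2: counting on the plateau.** By (2), (5), and (6), the conditional probabilities of a failure and of a solo in these periods are, respectively,
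$$(1+O(\delta))\frac{c}{1+w^\star}=(1+O(\delta))\frac\Phi D,\qquad(1+O(\delta))\,cnx^\star=(1+O(\delta))\frac{nk^\star}{D}.$$
By Azuma's inequality, $F_t$ and $K_t$ stay within $L\sqrt D=o(D)$ of their compensators up to time $\lceil D\rceil$. The periods before $t_{\rm in}$ contribute $o(D)$. Therefore, for small $\eta$,
$$\frac{F_\tau}{\Phi}=\frac\tau D+O(\delta),\qquad\frac{K_\tau}{nk^\star}=\frac\tau D+O(\delta).$$
Since $K_\tau\le\kappa$ and $\delta$ is small, $\tau<D$. Hence $K_\tau=\kappa$, and
$$\tau/D=1-\varepsilon+O(\delta),\qquad F_\tau/\Phi=1-\varepsilon+O(\delta).\tag{7}$$
As $\varepsilon$ and $\delta$ can be arbitrarily small, (6) and (7) prove (iii).

**Step 3: the remaining failures.** Apply Lemma 4, noting that $\gamma\sim\eta(1-c/y)$. Outside the exceptional event, (5) and (6) give $\Psi_\tau=O(\log2n)$. On that event, $\Psi_\tau$ is bounded by a power of $1/\eta$, because $|z_{i,\tau}|\le\eta\lceil D\rceil$. Thus $\mathbb E\Psi_\tau=O(\log2n)$.

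Outside the exceptional event, $K_\tau=\kappa$ and Lemma 3(ii) imply that every learner has at least $(1-2\varepsilon)k^\star$ solos at time $\tau$. Later upsets from lower levels therefore occur only on that event. They number $O(nk^\star)$, so they contribute $o(1)$ in expectation. By Lemma 3(i) and $M_k\le n$, the expected number of other upsets is at most
$$2\sum_{k\ge(1-2\varepsilon)k^\star}\mathbb EM_k=O(\varepsilon nk^\star+n/\eta).$$
Lemma 4 now gives
$$\mathbb E(F_\infty-F_\tau)=O(\varepsilon nk^\star+n/\eta)=O(\varepsilon+1/L)\,\Phi.$$
Together with (7) and $F_\tau\le\lceil D\rceil=O(\Phi)$, this yields $\limsup_{\eta\to0}\mathbb E|F_\infty/\Phi-1|=O(\varepsilon)$, uniformly in $n$. Letting $\varepsilon\to0$ proves (i). Part (ii) follows from (i), (7), and $F_\tau\le F_{\lceil D\rceil}\le F_\infty$. ∎
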